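# Sharp Rates and Inference for the Range of Possible Mediation Effects in High-Dimensional Causal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the causal graph of the mediators is known only up to Markov equivalence, each mediator has a multi-set of possible mediation effects. Chakrabortty, Nandy and Li developed inference for the average of this multi-set. We ask how accurately its extremes can be estimated. For every equivalence class in which the mediator has at most $\sqrt n$ compulsory controls, we show that the minimax rate is $\sqrt{(\omega+1)/n}+\log(1+d)/n$. Here $d$ is the number of undirected neighbours of the mediator and $\omega$ is the size of the largest clique among them. The result rests on a new uniform bound for one least squares coefficient over an arbitrary family of adjustment sets. Its leading term depends on the Vapnik–Chervonenkis dimension of the family and on one eigenvalue $\lambda$, and not on the number of sets. For all sets of at most $s$ out of $p$ controls, the known rate $\sqrt{s\log(ep/s)/n}$ improves, under the same assumptions, to the optimal rate $\sqrt{s\log(e+\lambda)/n}+s\log(ep/s)/n$. We also obtain confidence bands of width $n^{-1/2}$, and conditions under which the first-order Bonferroni threshold survives the fitting of an arbitrary sparse graph to the same data.

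## 1. Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class. The IDA method of Maathuis, Kalisch and Bühlmann (2009) therefore returns one regression coefficient for each DAG in the class. Chakrabortty, Nandy and Li (2018), henceforth CNL, extended IDA to individual mediation effects under the name MIDA. They mention two customary summaries of the output, the average and the minimum absolute value, and they establish asymptotic normality for the average. Wei et al. (2024) also study inference for such effects with a consistently estimated graph.

The average need not be the effect under any DAG. The range, on the other hand, always contains the true effect, and the minimum absolute value is a lower bound on its size. These summaries require control of all the regressions at once. We ask what this control costs, and which feature of the graph determines the cost.

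The available bounds count the regressions. For $L$ regressions with at most $s$ covariates each, Theorem 5.1 of CNL gives a uniform error of order $\sqrt{(s+\log L)/n}$. For all $s$-subsets of $p$ covariates this is $\sqrt{s\log(ep/s)/n}$, as in Kuchibhotla et al. (2018). In the fixed-design framework of Berk et al. (2013), Bachoc, Blanchard and Neuvial (2018) obtain the coordinatewise bound $\sqrt{\log p/n}+\delta\sqrt{s\log(ep/s)/n}$, where $\delta$ is a restricted isometry constant. This improves the order of the counting bound only if $\delta\to0$.

Other work addresses uncertainty about the graph itself. Gradu et al. (2022) randomize the graph search, Chang, Guo and Malinsky (2024) use resampling, and Zhao (2026) studies the length of honest intervals when edges are weak. The difficulty considered here is present even when the equivalence class is known.

**Our contributions.** The regressions in IDA share one regressor, the mediator, and only its coefficient is used. We show that the influence functions of this coefficient can be approximated by a list whose length does not depend on the ambient dimension (Lemma A.1). This has three consequences.

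1. The leading term of the uniform error is governed by the Vapnik–Chervonenkis (VC) dimension of the family of adjustment sets (Theorem 3.1). The dependence on the VC dimension is optimal for every family, and the whole bound is optimal for sparse families (Theorem 3.2).
2. We determine, graph by graph, the minimax rate for the extremes of the possible mediation effects (Theorem 4.1).
3. We obtain exact asymptotic confidence bands of width $n^{-1/2}$ (Theorem 5.1), and inference for MIDA that does not require consistent structure learning (Theorem 5.2).

*Organization.* Section 2 gives the background. Section 3 treats linear regression and uses no causal model. Sections 4 and 5 concern estimation and inference for mediation effects, and Section 6 concludes. The proofs are in Appendix A, and the published tools they use are stated in Appendix B.

## 2. Preliminaries

### 2.1. Problem Setup

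We use the model of CNL. The vector $X=(X_1,\dots,X_p)^T$ follows a linear structural equation model (LSEM)
$$X-\mu=B^T(X-\mu)+\epsilon,$$
where $B$ is the weight matrix of a DAG and the errors $\epsilon_1,\dots,\epsilon_p$ are independent and centered. Write $[t]=\{1,\dots,t\}$. The pre-treatment covariates are $X_{[t-1]}$, the treatment is $X_t$, the mediators are $X_{t+1},\dots,X_{p-1}$, and the response is $X_p$. No mediator is a parent of a variable in $X_{[t]}$, and $X_p$ has no children. We observe $n$ i.i.d. copies of $X$.

Let $\beta_{ik|S}$ be the coefficient of $X_i$ in the population linear regression of $X_k$ on $(X_i,X_S)$. The total effect of the treatment on mediator $j$ is $\theta_{tj}=\beta_{tj|[t-1]}$. For a DAG $\mathcal G$ on the mediators, put
$$\eta_j(\mathcal G):=\theta_{tj}\,\beta_{jp|[t]\cup \mathrm{Pa}_{\mathcal G}(j)}.$$
For the true DAG this is the individual mediation effect (CNL, Lemma 3.1).

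A completed partially directed acyclic graph (CPDAG) $\mathcal C$ represents an equivalence class $\mathrm{MEC}(\mathcal C)$. The target of MIDA is the average $\eta_j(\mathcal C)$ of $\eta_j(\mathcal G)$ over this class. Our targets are the following extremes over the same class:
$$\eta_j^-:=\min_{\mathcal G}\eta_j(\mathcal G),\qquad \eta_j^+:=\max_{\mathcal G}\eta_j(\mathcal G),\qquad \eta_j^{\rm abs}:=\min_{\mathcal G}|\eta_j(\mathcal G)|.$$

### 2.2. Notations

We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for the spectral norm, and $\mathbb P_n$ for the sample average. The Orlicz norms are $\|Y\|_{\psi_\alpha}=\inf\{a>0:\mathbb E\exp(|Y/a|^\alpha)\le2\}$. All regressions include an intercept, and hats denote ordinary least squares (OLS) versions. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the constant $K$ below.

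We say that a quantity *cannot be estimated faster than* $\kappa$ over a class of laws if, for every estimator, some law in the class gives an error of at least $c\kappa$ with probability at least $c$. In this definition $c$ is an absolute constant.

## 3. One Regression Coefficient over Varying Subsets of Covariates

**Basic setup and definitions.** In this section $X$ is any random vector, with mean $\mu$ and covariance $\Sigma$. Fix a regressor $j$ and a set $A$ of controls that are always included. Let $\mathcal S$ be a non-empty family of sets of further controls, each disjoint from $A\cup\{j,p\}$. Put
$$N:=\bigcup_{S\in\mathcal S}S,\qquad I_S:=A\cup S\cup\{j,p\},\qquad \beta_S:=\beta_{jp|A\cup S}.$$
Let $U_S$ be the residual of $X_j$ on $X_{A\cup S}$, and $R_S$ the residual of $X_p$ on $X_{A\cup S\cup\{j\}}$. The influence function of $\hat\beta_S$ is
$$Z_S:=U_SR_S/\mathbb EU_S^2.$$

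The VC dimension $V$ of $\mathcal S$ is the largest size of a set $Q$ all of whose subsets have the form $S\cap Q$ with $S\in\mathcal S$. Such a set $Q$ is said to be shattered. Let $\Gamma$ be the covariance matrix of the residuals of $X_N$ on $X_A$, and let $\lambda:=\|\Gamma\|$. Define
$$v:=1+V\log(e+\lambda),\qquad r:=\max_S|I_S|+\log|\mathcal S|.$$

**Assumption 3.1** (Sub-Gaussian, well-conditioned submodels). There is $K\ge1$ such that, for every $S\in\mathcal S$ and every vector $a$ supported on $I_S$,
$$\operatorname{Var}(a^TX)\ge|a|^2/K,\qquad \|a^T(X-\mu)\|_{\psi_2}^2\le K|a|^2.\tag{3.1}$$

Up to the choice of constants, this is Assumption 5.1 of CNL. No linear model is assumed.

### 3.1. Uniform Bounds

**Theorem 3.1** (Uniform error of one coefficient). *Suppose Assumption 3.1 holds, $x\ge1$ and $r+x\le cn$. Then, with probability at least $1-Ce^{-x}$,*
$$\max_{S\in\mathcal S}|\hat\beta_S-\beta_S|\le C\left(\sqrt{\frac{v+x}{n}}+\frac{r+x}{n}\right).$$

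The number of regressions thus enters only at order $1/n$.

**Remark 3.1.** Let $\mathcal S$ consist of all sets of at most $s$ out of $d$ controls, where $1\le s\le d$, and let $|A|$ be bounded. Then $V=s$, and the rate is
$$\sqrt{\frac{s\log(e+\lambda)}n}+\frac{s\log(ed/s)}n.\tag{3.2}$$
Splitting $N$ into blocks of size at most $s$ gives $\lambda\le K\lceil d/s\rceil$. Hence (3.2) is never of larger order than the counting bound. If $s$ and $\lambda$ are bounded, it is of order $n^{-1/2}$ as long as $\log d=O(\sqrt n)$.

### 3.2. Optimality

Let $\mathcal P(K,\Lambda)$ be the class of Gaussian laws that satisfy Assumption 3.1 and $\lambda\le\Lambda$. Throughout, $K_0$ is a sufficiently large absolute constant.

**Theorem 3.2** (Lower bounds). *Let $K,\Lambda\ge K_0$. The following hold over $\mathcal P(K,\Lambda)$.*

*(i) For every family $\mathcal S$, neither $\max_S\beta_S$ nor $\min_S\beta_S$ can be estimated faster than*
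$$\min\left\{1,\ \sqrt{\frac{V+1}n}+\frac{\log(1+|N|)}n\right\}.$$

*(ii) For the family in Remark 3.1, with $d\ge256s$ and $s\log(d/s)\le n$, the vector $(\beta_S)_{S\in\mathcal S}$ cannot be estimated in the maximum norm faster than*
$$\sqrt{\frac{s\log\min(\Lambda,d/s)}n}+\frac{s\log(d/s)}n.$$

**Remark 3.2.** Part (ii) shows that (3.2) is optimal, including its dependence on $\lambda$. For a general family, fix $K$ and $\Lambda$. If $r=O(\sqrt n)$, the minimax rate is exactly $\sqrt{(V+1)/n}$. Also, Sauer's lemma gives $|\mathcal S|\le(1+|N|)^V$. So for regressions of size $O(\sqrt n)$, uniform $\sqrt n$-consistency is possible if and only if $V=O(1)$ and $\log(1+|N|)=O(\sqrt n)$.

## 4. Estimating the Range of Possible Mediation Effects

Fix a CPDAG $\mathcal C$ on the mediators and a mediator $j$. Let $D_j$ be the set of its directed parents and $N_j$ the set of its undirected neighbours. Put $d_j=|N_j|$, and let $\omega_j$ be the size of the largest clique in $N_j$.

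Let $\mathcal P_j(\mathcal C,K)$ be the class of LSEMs whose mediator DAG lies in $\mathrm{MEC}(\mathcal C)$, and which satisfy (3.1) for all $a$ supported on $[t]\cup D_j\cup N_j\cup\{j,p\}$. CNL derive these inequalities from their sub-Gaussian and eigenvalue assumptions in the proof of their Theorem 4.1.

**Theorem 4.1** (Minimax rate for a given CPDAG). *Suppose that $t+|D_j|\le\sqrt n$ and*
$$\kappa_n:=\sqrt{\frac{\omega_j+1}n}+\frac{\log(1+d_j)}n\le c.$$

*(i) For every law in $\mathcal P_j(\mathcal C,K)$ and $1\le x\le cn$, with probability at least $1-Ce^{-x}$,*
$$\max_{\mathcal G\in\mathrm{MEC}(\mathcal C)}|\hat\eta_j(\mathcal G)-\eta_j(\mathcal G)|\le C\big(\kappa_n+\sqrt{x/n}\big).$$
*The same bound holds for the plug-in estimators of $\eta_j^-$, $\eta_j^+$ and $\eta_j^{\rm abs}$.*

*(ii) If $K\ge K_0$, none of $\eta_j^-$, $\eta_j^+$ and $\eta_j^{\rm abs}$ can be estimated faster than $\kappa_n$ over $\mathcal P_j(\mathcal C,K)$. This remains true when $\mathcal C$ is known and the law is Gaussian and faithful.*

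**Remark 4.1.** The range is $\sqrt n$-estimable if and only if $\omega_j=O(1)$ and $\log(1+d_j)=O(\sqrt n)$. The center of a star may therefore have $e^{\sqrt n}$ neighbours at no cost in rate. In a clique of size $k\to\infty$ with $k=o(\sqrt n)$, CNL estimate the average at rate $n^{-1/2}$, whereas the extremes have rate $\sqrt{k/n}$. If $\mathcal C$ is estimated, part (i) holds with $\mathbb P(\hat{\mathcal C}\ne\mathcal C)$ added to the failure probability.

## 5. Inference in High-Dimensional Settings

We now consider sequences of LSEMs with $n\to\infty$ and with $K$ and $t$ fixed.

**Assumption 5.1** (Non-degenerate response). $\operatorname{Var}(\epsilon_p)\ge1/K$.

### 5.1. Confidence Bands

Let $\hat Z_S=\hat U_S\hat R_S/\mathbb P_n\hat U_S^2$ be computed from the OLS residuals. Draw independent random signs $\xi_1,\dots,\xi_n$. For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
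$$M_n^*:=\max_{S\in\mathcal S}\Big|n^{-1/2}\sum_{i=1}^n\xi_i\hat Z_S^{(i)}\Big|.$$

**Theorem 5.1** (Bands of parametric width). *Let $A\supseteq[t]$, and suppose Assumptions 3.1 and 5.1 hold. If $v=O(1)$ and $r=o(\sqrt n)$, then $\hat c_\alpha=O_{\mathbb P}(1)$ and*
$$\mathbb P\Big(\max_{S\in\mathcal S}|\hat\beta_S-\beta_S|\le\hat c_\alpha/\sqrt n\Big)\longrightarrow1-\alpha.$$

**Remark 5.1.** Multiply the interval $[\min_S\hat\beta_S-\hat c_\alpha/\sqrt n,\ \max_S\hat\beta_S+\hat c_\alpha/\sqrt n]$, elementwise, by a Wald interval of level $1-\alpha'$ for $\theta_{tj}$. The resulting interval covers all the products $\theta_{tj}\beta_S$ with asymptotic probability at least $1-\alpha-\alpha'$. It exceeds their range by $O_{\mathbb P}(n^{-1/2})$. For a CPDAG, the conditions on $v$ and $r$ hold when $\omega_j=O(1)$ and $|D_j|+\log(1+d_j)=o(\sqrt n)$.

### 5.2. Inference for MIDA without Structure Learning Consistency

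Let $\hat{\mathcal C}$ be *any* CPDAG computed from the data whose DAGs have in-degrees at most $s\ge1$. Let $\bar\theta_j$, $\hat\theta_j$ and $\hat Z_{jp}$ be the averages of $\beta_S$, $\hat\beta_S$ and $\hat Z_S$ over $\mathcal G\in\mathrm{MEC}(\hat{\mathcal C})$, with $A=[t]$ and $S=\mathrm{Pa}_{\mathcal G}(j)$. Thus $\eta_j(\hat{\mathcal C})=\theta_{tj}\bar\theta_j$. Let $Z_{tj}$ be the influence function of $\hat\theta_{tj}$. The statistics used by CNL are
$$z_j:=\frac{\sqrt n(\hat\theta_j-\bar\theta_j)}{(\mathbb P_n\hat Z_{jp}^2)^{1/2}},\qquad \hat T_j:=\frac{\sqrt n\,\hat\theta_{tj}\hat\theta_j}{\{\mathbb P_n(\hat\theta_j\hat Z_{tj}+\hat\theta_{tj}\hat Z_{jp})^2\}^{1/2}}.$$

**Theorem 5.2** (Arbitrary graph estimators). *Suppose Assumption 5.1 holds, and (3.1) holds for all $a$ supported on $[t]\cup\{p\}$ and at most $s+1$ mediators. Let $\lambda$ be the largest eigenvalue of the covariance of the residuals of the mediators on $X_{[t]}$.*

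*(i) If $s\log p=o(\sqrt n)$, then $z_j=O_{\mathbb P}\big(\sqrt{s\log(e+\lambda)}\big)$ for any prespecified mediator $j$.*

*(ii) If $s\log(e+\lambda)=o(\log p)$ and $\log^5p=o(n)$, then for every $\varepsilon>0$, with probability tending to one,*
$$\max_j|z_j|\le(1+\varepsilon)\sqrt{2\log p}\qquad\text{and}\qquad\max_{j:\,\eta_j(\hat{\mathcal C})=0}|\hat T_j|\le(1+\varepsilon)\sqrt{2\log p}.$$

**Remark 5.2.** To first order, $\sqrt{2\log p}$ is the Bonferroni threshold for a graph fixed in advance. For fixed $s$, a union bound over parent sets would give $\sqrt{2(s+1)\log p}$. As in Berk et al. (2013) and Gradu et al. (2022), the target depends on the selected graph. It equals the target of CNL when that graph is correct.

## 6. Discussion

The cost of estimating the range of possible effects is determined mainly by the largest clique among the undirected neighbours of the mediator. The total number of these neighbours contributes only a logarithmic term of order $1/n$. The same conclusions hold for the possible total effects of the mediator on the response, by omitting the factor $\theta_{tj}$.

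The results have three limitations. We have not optimized the dependence of the constants on $K$. Theorem 4.1 does not cover more than $\sqrt n$ compulsory controls, where the bias of even one misspecified regression requires separate analysis (Chang, Kuchibhotla and Rinaldo, 2023). Finally, the band in Theorem 5.1 requires fitting every regression in the family, although the threshold in Theorem 5.2 requires no computation beyond MIDA.

## Appendix A: Proofs of All Results

### A.1. Proof of Theorem 3.1

We first prove two lemmas. The first contains the main new argument.

**Lemma A.1** (Covering the influence functions). *Under Assumption 3.1, for each $\delta\in(0,1]$ the family $\mathcal S$ has a partition into at most $\exp\{Cv\log^2(e/\delta)\}$ cells such that $\|Z_S-Z_{S'}\|_{\psi_1}\le\delta$ whenever $S$ and $S'$ share a cell.*

*Proof.* By (3.1), the eigenvalues of $\Sigma_{I_SI_S}$ lie in $[1/K,K]$. Passing to Schur complements and submatrices, the same holds for $\Gamma_{SS}$ and for $\mathbb EU_S^2$. Also, every centered linear combination $Y$ of $X_{I_S}$ satisfies $\|Y\|_{\psi_2}\le K(\mathbb EY^2)^{1/2}$.

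Let $W$ be the residual of $X_N$ on $X_A$. Let $Y$ be the residual on $X_A$ of either $X_j$ or $X_p$, and put $\gamma=\operatorname{Cov}(W,Y)$. Let $c_S\in\mathbb R^N$ be the coefficient vector of the regression of $Y$ on $W_S$, padded with zeros. We cover the set $\{c_S\}$ by following gradient descent one step at a time.

*Step 1: the iteration.* Let $\Pi_S$ be the coordinate projection onto $S$, and define
$$c_S^0=0,\qquad g_S^m=\gamma-\Gamma c_S^m,\qquad c_S^{m+1}=c_S^m+K^{-1}\Pi_Sg_S^m.$$
On the coordinates in $S$ we have $c_S-c_S^m=(I-\Gamma_{SS}/K)^mc_S$. Since $|c_S|^2\le Kc_S^T\Gamma c_S\le K\operatorname{Var}Y\le K^2$, it follows that
$$|c_S-c_S^m|\le Ke^{-m/K^2}.\tag{A.1}$$
The same identity gives $(c_S-c_S^m)^T\Gamma(c_S-c_S^m)\le c_S^T\Gamma c_S$. By orthogonality, therefore, $\operatorname{Var}(Y-W^Tc_S^m)\le\operatorname{Var}Y\le K$. As $g_S^m=\operatorname{Cov}(W,Y-W^Tc_S^m)$, Cauchy–Schwarz yields
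$$|g_S^m|^2\le\lambda K.\tag{A.2}$$

*Step 2: projections of one vector.* Fix $\varepsilon\in(0,1]$ and $g\ne0$ with $|g|^2\le\lambda K$. For the probability measure $\nu(\{k\})=g_k^2/|g|^2$,
$$|(\Pi_S-\Pi_{S'})g|^2=|g|^2\,\nu(S\triangle S').$$
Apply Lemma B.1 with radius $\min\{1,\varepsilon^2/(4\lambda K)\}$. This splits $\mathcal S$ into at most $\exp\{Cv\log(e/\varepsilon)\}$ parts, on each of which $|(\Pi_S-\Pi_{S'})g|\le\varepsilon$. For $g=0$ one part suffices.

*Step 3: successive refinement.* We construct nested partitions, beginning with a single cell. Let $\delta_m$ be the largest value of $|c_S^m-c_{S'}^m|$ within a cell of the $m$th partition, so that $\delta_0=0$. In each cell choose one member $S_0$, and split the cell by Step 2 with $g=g_{S_0}^m$. For $S,S'$ in one of the new cells,
$$c_S^{m+1}-c_{S'}^{m+1}=c_S^m-c_{S'}^m+K^{-1}\Big\{(\Pi_S-\Pi_{S'})g+\Pi_S\Gamma(c_{S_0}^m-c_S^m)-\Pi_{S'}\Gamma(c_{S_0}^m-c_{S'}^m)\Big\}.$$
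If $a$ is supported on $S\cup S_0$, splitting it into its parts on $S$ and $S_0\setminus S$ gives $a^T\Gamma a\le2K|a|^2$. Cauchy–Schwarz then gives $|\Pi_S\Gamma a|\le\sqrt2K|a|$. Hence
$$\delta_{m+1}\le(1+2\sqrt2)\delta_m+\varepsilon,\qquad\text{and so}\qquad\delta_m\le4^m\varepsilon.$$
Take $m=\lceil K^2\log(4K/\delta)\rceil$ and $\varepsilon=4^{-m}\delta/2$. By (A.1), $|c_S-c_{S'}|\le\delta$ within each cell of the $m$th partition. The logarithm of the number of cells is at most $Cmv\log(e/\varepsilon)\le Cv\log^2(e/\delta)$.

*Step 4: the influence functions.* Take the common refinement of the partitions for the two choices of $Y$. Let $U'_S$ be the residual of $X_p$ on $X_{A\cup S}$. Splitting $c_S-c_{S'}$ into its parts on $S$ and $S'\setminus S$, we find that within each cell
$$\|U_S-U_{S'}\|_{\psi_2}+\|U'_S-U'_{S'}\|_{\psi_2}\le C\delta.$$
Now $\beta_S=\mathbb E(U_SU'_S)/\mathbb EU_S^2$ and $Z_S=U_S(U'_S-\beta_SU_S)/\mathbb EU_S^2$. Both residuals have $\psi_2$-norm at most $C$, and the denominators are at least $1/K$. The inequality $\|Y_1Y_2\|_{\psi_1}\le\|Y_1\|_{\psi_2}\|Y_2\|_{\psi_2}$ therefore gives $\|Z_S\|_{\psi_1}\le C$, and $\|Z_S-Z_{S'}\|_{\psi_1}\le C\delta$ within each cell. Rescaling $\delta$ completes the proof. ∎

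Choose one representative in each cell of the partition for $\delta=2^{-m}$, and let $\pi_mS$ be the representative of the cell of $S$. Put $\mathbb G_n(S)=\sqrt n\,\mathbb P_nZ_S$ and $\mathbb G_n^*(S)=n^{-1/2}\sum_i\xi_iZ_S^{(i)}$. Let $\mathbb G$ be the centered Gaussian vector with the covariance of $(Z_S)_{S\in\mathcal S}$.

**Lemma A.2** (Chaining). *For $m\ge0$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$\max_S|\mathbb G_n(S)-\mathbb G_n(\pi_mS)|\le C2^{-m}\Big\{(m+1)\sqrt v+\sqrt x+\frac{r+x}{\sqrt n}\Big\},$$
$$\max_S|\mathbb G_n(S)|\le C\Big\{\sqrt v+\sqrt x+\frac{r+x}{\sqrt n}\Big\}.$$
*The same bounds hold for $\mathbb G_n^*$ and $\mathbb G$.*

*Proof.* There are at most $e^{H_l}$ pairs $(\pi_lS,\pi_{l+1}S)$, where $H_l=\min\{Cv(l+1)^2,r\}$. The influence functions in each pair differ by at most $2^{1-l}$ in $\psi_1$-norm. Apply Lemma B.2(i) with $y_l=H_l+l+x$. Outside an event of probability $\sum_l2e^{-l-x}$, we have for all $S$ and $l$
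$$|\mathbb G_n(\pi_{l+1}S)-\mathbb G_n(\pi_lS)|\le C2^{-l}\big(\sqrt{y_l}+y_l/\sqrt n\big).$$
Since $\mathcal S$ is finite, $Z_{\pi_lS}=Z_S$ almost surely for large $l$. Sum over $l\ge m$, using $H_l\le Cv(l+1)^2$ in the first term and $H_l\le r$ in the second. This gives the first bound. For the second, take $m=0$ and also apply Lemma B.2(i) to the at most $e^{H_0}$ variables $Z_{\pi_0S}$. The tail bounds used here hold equally for $\mathbb G_n^*$ and $\mathbb G$. ∎

*Proof of Theorem 3.1.* It remains to linearize. This step is essentially Theorem 5.1(i) of CNL, and we repeat it in the form needed. Put $\tilde X_S=(1,(X-\mu)_{I_S}^T)^T$ and
$$\Delta:=\max_S\|(\mathbb P_n-\mathbb E)\tilde X_S\tilde X_S^T\|.$$
The norm of a symmetric $k\times k$ matrix is at most twice the maximum of its absolute quadratic form on a $1/4$-net of the sphere, and such a net needs at most $9^k$ points. Lemma B.2(i) and a union bound thus give $\Delta\le C\sqrt{(r+x)/n}$ with probability at least $1-2e^{-x}$. We work on this event, where $\Delta$ is small because $r+x\le cn$. On each $I_S$, the sample mean $\bar X$ and sample covariance $\hat\Sigma$ have errors at most $\Delta$ and $2\Delta$.

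Fix $S$ and let $J=I_S\setminus\{p\}$. Write $U_S/\mathbb EU_S^2=u^T(X-\mu)$ and $R_S=b^T(X-\mu)$, with sample versions $\hat u$ and $\hat b$. Then $u$ is the column of $\Sigma_{JJ}^{-1}$ indexed by $j$, padded with zeros. Also $(\Sigma b)_J=0$, $|u|\le K$, $|b|\le K$ and $(\hat b-b)_J=-\hat\Sigma_{JJ}^{-1}(\hat\Sigma b)_J$. Hence $|\hat u-u|+|\hat b-b|\le C\Delta$. The identities
$$\hat\beta_S-\beta_S=\hat u^T(\hat\Sigma-\Sigma)b,\qquad u^T(\hat\Sigma-\Sigma)b=\mathbb P_nZ_S-u^T(\bar X-\mu)\,b^T(\bar X-\mu)$$
now give
$$\max_S|\hat\beta_S-\beta_S-\mathbb P_nZ_S|\le C\Delta^2\le C(r+x)/n.\tag{A.3}$$
The theorem follows from (A.3) and Lemma A.2. ∎

Since $\hat Z_S=\hat u^T(X-\bar X)\,\hat b^T(X-\bar X)$, the same estimates show that, for some data-dependent vectors $a_l,b_l$,
$$\hat Z_S-Z_S=\sum_{l=1}^2(a_l^T\tilde X_S)(b_l^T\tilde X_S),\qquad|a_l|\,|b_l|\le C\Delta.\tag{A.4}$$

### A.2. Proof of Theorem 3.2

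In every construction we specify a centered Gaussian vector $(\xi,\zeta,W)$ and set
$$X_j=\xi,\qquad X_p=\xi+\zeta,\qquad X_N=W.$$
Unless stated otherwise, variables are independent standard normals. Then $\beta_S-1$ is the coefficient of $\xi$ in the regression of $\zeta$ on $(\xi,W_S)$.

**Proof of part (i).** We use the standard second moment method. Hidden confounders of the kind in (b) appear in Ren et al. (2015). A regressor equally correlated with many others, as in (c), appears in Berk et al. (2013) and Bachoc et al. (2018).

Let $L_\Xi$ be the $n$-sample likelihood ratio of $\mathcal N(0,I+\Xi)$ to $\mathcal N(0,I)$. For symmetric $\Xi,\Xi'$ of norm at most $1/2$, Gaussian integration gives
$$\mathbb E_0(L_\Xi L_{\Xi'})=\det(I-\Xi\Xi')^{-n/2}.\tag{A.5}$$
In each construction, $\beta_S=1$ for all $S$ under the null law $\Xi=0$. Every alternative has some $\beta_S\ge1+\kappa$ if the upper signs are used, and some $\beta_S\le1-\kappa$ if the lower signs are used. The likelihood ratio $\bar L$ of the mixture of the alternatives will satisfy $\mathbb E_0\bar L^2\le32$.

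This suffices. Let $\mathcal A$ be the event that the estimate differs from $1$ by at least $\kappa/2$. Either $\mathbb P_0(\mathcal A)\ge1/128$, or the mixture probability of $\mathcal A$ is at most $\{32\,\mathbb P_0(\mathcal A)\}^{1/2}\le1/2$. In the second case, some alternative gives an error of at least $\kappa/2$ with probability at least $1/2$.

*(a) The term $n^{-1/2}$.* Take $\operatorname{Cov}(\xi,\zeta)=\pm\tau$ with $\tau=1/(2\sqrt n)$. Then $\kappa=\tau$, and $\mathbb E_0\bar L^2=(1-\tau^2)^{-n}\le2$.

*(b) The term $\log|N|/n$.* Let $d=|N|\ge2$ and $\tau^2=\min(\log d,n)/(8n)$. Choose $k\in N$ uniformly, and set $\operatorname{Cov}(W_k,\xi)=\tau$ and $\operatorname{Cov}(W_k,\zeta)=\mp\tau$. For $S\ni k$,
$$\beta_S=1\pm\tau^2/(1-\tau^2),$$
so we may take $\kappa=\tau^2$. For $k\ne k'$ the matrix $\Xi_k\Xi_{k'}$ is nilpotent, and (A.5) equals $1$. The non-zero eigenvalues of $\Xi_k$ are $\pm\sqrt2\tau$. Therefore
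$$\mathbb E_0\bar L^2\le1+(1-2\tau^2)^{-n}/d\le1+e^{4n\tau^2}/d\le2.$$

*(c) The term $\sqrt{V/n}$.* Let $V\ge2$, $k=\min(\lfloor V/2\rfloor,n)$ and $\tau^2=k/(4n)$. Take disjoint $k$-subsets $Q_1,Q_2$ of a shattered set, and let $h=k^{-1/2}(1,\dots,1)^T\in\mathbb R^k$. Set
$$W_{Q_1}=h\xi+E,\qquad W_{Q_2}=F,\qquad\zeta=h^TF+\epsilon.$$
Here $(\xi,\epsilon,E,F)$ has identity covariance, except that $\operatorname{Cov}(E,F)=\tau uw^T$ with $u,w\in\{\pm k^{-1/2}\}^k$. Under the null law this block is zero. The data are an invertible linear image of the underlying variables, under a map that does not depend on $(\tau,u,w)$. So (A.5) applies.

Let $S_i=S\cap Q_i$, and let subscripts denote restriction, padded with zeros where needed. Given $F_{S_2}$, the covariance of $E_{S_1}$ is $I-\tau^2|w_{S_2}|^2u_{S_1}u_{S_1}^T$, and its covariance with $\zeta$ is $\tau(h^Tw_{Q_2\setminus S_2})u_{S_1}$. Regress $\zeta$ on $(\xi,E_{S_1},F_{S_2})$ and substitute $E=W_{Q_1}-h\xi$. This gives
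$$\beta_S=1-\frac{\tau\,(h^Tu_{S_1})(h^Tw_{Q_2\setminus S_2})}{1-\tau^2|u_{S_1}|^2|w_{S_2}|^2}.$$
Mix uniformly over the pairs $(u,w)$ for which at least half the entries of $u$ are positive and at least half the entries of $w$ have sign $\mp$. By shattering, some $S\in\mathcal S$ has exactly these entries as $S_1$ and $Q_2\setminus S_2$. Hence we may take $\kappa=\tau/4$.

For two pairs, put $y_1=u^Tu'$ and $y_2=w^Tw'$. Then (A.5) equals
$$(1-\tau^2y_1y_2)^{-n}\le\exp(2n\tau^2|y_1y_2|)\le\exp\{k(y_1^2+y_2^2)/4\}.$$
For unrestricted uniform pairs, $\sqrt k\,y_1$ and $\sqrt k\,y_2$ are independent normalized Rademacher sums. Their even moments are at most those of a standard normal, so the right side has mean at most $2$. Our mixture retains at least a quarter of the pairs. Hence $\mathbb E_0\bar L^2\le16\cdot2=32$.

In (a)–(c), $X$ is a linear image of a vector whose covariance has spectrum in $[1/2,3/2]$. The map and its inverse have norms bounded by an absolute constant. So all these laws belong to $\mathcal P(K_0,K_0)$. Taking the largest of the three values of $\kappa$ proves (i). We also record that $\beta_S\ge1/3$ for all $S$ under all these laws. ∎

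**Proof of part (ii).** Let $M\ge256$ be an integer with $Ms\le d$. Take $s$ disjoint groups of $M$ controls, with union $N_0$, and consider the sets that contain one element of each group. At most $2^sM^{s/2}$ of these differ from a given one in fewer than $s/2$ groups. Greedy selection therefore gives a family $\mathcal T$ with
$$|\mathcal T|\ge M^{s/4}\ge4,\qquad|T\setminus T'|\ge s/2\quad\text{for distinct }T,T'\in\mathcal T.$$
Suppose that laws indexed by $\mathcal T$ have pairwise $n$-sample Kullback–Leibler divergences at most $(s/16)\log M$. By Fano's inequality, every rule for identifying $T$ then errs with probability at least $1/4$ under one of them. It remains to separate the vectors $(\beta_S)$.

For the first term, take $M=\lfloor\min\{256(\Lambda-1),d/s\}\rfloor$ and $a^2=\log M/(16n)$. Set
$$W_k=\frac{\xi}{16\sqrt s}+E_k\quad(k\in N_0),\qquad\zeta=a\sum_{k\in T}E_k+\epsilon.$$
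Then $\lambda=1+M/256\le\Lambda$, and the divergences are at most $na^2s$. Also $\beta_S=1-a|S\cap T|/(16\sqrt s)$. The values of $\beta_T$ under $T$ and under $T'$ therefore differ by at least $a\sqrt s/32$.

For the second term, take $M=\lfloor d/s\rfloor$ and $a^2=\log M/(32n)$. Let $W$ be standard normal, and set
$$\xi=a\sum_{k\in T}W_k+\epsilon,\qquad\zeta=a\sum_{k\in T}W_k+\epsilon'.$$
Then $\lambda=1$, and the divergences are at most $2na^2s$. Also $\beta_S=1+y/(1+y)$ with $y=a^2|T\setminus S|\le1$. The values of $\beta_T$ under $T$ and under $T'$ differ by at least $a^2s/4$.

In both constructions $a^2s\le1$. For $|S|\le s$, the vector $(\xi,\zeta,W_S)$ is then an image of a standard normal vector under a map that has, like its inverse, absolutely bounded norm. So Assumption 3.1 holds with $K=K_0$. The larger of the two separations gives (ii). ∎

### A.3. Proof of Theorem 4.1

For $S\subseteq N_j$, the set $D_j\cup S$ is the parent set of $j$ in some member of $\mathrm{MEC}(\mathcal C)$ exactly when directing $S$ into $j$ creates no new v-structure at $j$ (Maathuis et al., 2009, Lemma 3.1). A CPDAG is a chain graph with chordal components and no induced subgraph $a\to j-b$ (Andersson, Madigan and Perlman, 1997). Hence every member of $D_j$ is adjacent to every member of $N_j$. The admissible sets $S$ are therefore exactly the cliques of the chordal graph induced on $N_j$, including the empty set.

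Let $\mathcal S$ be this family, and let $A=[t]\cup D_j$. Since $\mathcal S$ is closed under taking subsets, $V=\omega_j$. In a perfect elimination ordering, a non-empty clique consists of its first vertex and a subset of that vertex's at most $\omega_j-1$ later neighbours. Thus $|\mathcal S|\le1+d_j2^{\omega_j-1}$. Finally, $\lambda\le K$. Consequently
$$v\le C(\omega_j+1),\qquad r\le\sqrt n+2+2\omega_j+\log(1+d_j)\le Cn\kappa_n.$$

For (i), Theorem 3.1 bounds $\max_S|\hat\beta_S-\beta_S|$ by $C(\kappa_n+\sqrt{x/n})$. Applied to the single regression of $X_j$ on $X_{[t]}$, it gives the same bound for $|\hat\theta_{tj}-\theta_{tj}|$. Since $|\theta_{tj}|\le K$ and $|\beta_S|\le K$, the bound passes to the products. The three summaries are 1-Lipschitz in the maximum norm.

For (ii), use constructions (a)–(c) with the modification $X_j=X_t+\xi$ and $X_p=X_j+\zeta$. As $t\in A$, the $\beta_S$ and the likelihood ratios are unchanged, and now $\theta_{tj}=1$. All $\beta_S$ are positive, so $\eta_j^+=\max_S\beta_S$ and $\eta_j^-=\eta_j^{\rm abs}=\min_S\beta_S$.

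It remains to check that these laws can be placed in the model. Given $X_{[t]}$, the mediators have identity covariance outside one diagonal block. That block is indexed by $\{j\}$, by $\{j,k\}$ or by $\{j\}\cup Q_1\cup Q_2$, and each of these is a clique of $\mathcal C$. Fix any $\mathcal G\in\mathrm{MEC}(\mathcal C)$. Successive regressions within the block, in the order of $\mathcal G$, give an LSEM whose weights among the mediators are supported on the edges of $\mathcal G$. The dependence on $X_t$ is supplied by edges out of $X_t$. By Gaussianity, $X_p$ is a linear function of the other variables plus an independent error.

Some edges of $\mathcal G$ may have weight zero. Unfaithful parameters form a Lebesgue null set, so an arbitrarily small perturbation makes these weights non-zero and the law faithful. Only finitely many laws are used. Their $n$-sample distributions, in total variation, and the three targets are continuous in the parameters. The lower bound therefore persists, after adjusting $c$ and $K_0$. ∎

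### A.4. Proof of Theorem 5.1

**Lemma A.3.** *Consider an LSEM with $A\supseteq[t]$ that satisfies Assumptions 3.1 and 5.1. Every convex combination $Z_w=\sum_Sw_SZ_S$ satisfies*
$$\mathbb EZ_w^2\ge K^{-2},\qquad\mathbb EZ_{tj}^2\ge K^{-2},\qquad\mathbb E(Z_wZ_{tj})=0.$$

*Proof.* Since $X_p$ has no children, $Z_w=\epsilon_pH+H'$, where $H=\sum_Sw_SU_S/\mathbb EU_S^2$ and $(H,H')$ is independent of $\epsilon_p$. From $\operatorname{Cov}(H,X_j)=1$ we get $\mathbb EH^2\ge1/K$. This gives the first claim.

Write $Z_{tj}=UR/\mathbb EU^2$, where $U$ is the residual of $X_t$ on $X_{[t-1]}$ and $R$ is the residual of $X_j$ on $X_{[t]}$. The variable $U$ is a centered function of $\epsilon_{[t]}$. The variables $R$ and $Z_w$ are functions of the remaining errors, because their regressions include $X_{[t]}$. Independence gives $\mathbb EZ_{tj}^2=\mathbb ER^2/\mathbb EU^2\ge K^{-2}$ and $\mathbb E(Z_wZ_{tj})=0$. ∎

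*Proof of Theorem 5.1.* Put $M_n=\sqrt n\max_S|\hat\beta_S-\beta_S|$ and $M=\max_S|\mathbb G(S)|$. By (A.3), $M_n=\max_S|\mathbb G_n(S)|+o_{\mathbb P}(1)$. The net argument used for $\Delta$ also gives
$$\max_S\Big\|n^{-1/2}\sum_i\xi_i\tilde X_S^{(i)}\tilde X_S^{(i)T}\Big\|=O_{\mathbb P}(\sqrt r).$$
By (A.4), therefore, $M_n^*=\max_S|\mathbb G_n^*(S)|+O_{\mathbb P}(r/\sqrt n)$, and the last term is $o_{\mathbb P}(1)$.

Integrate the tail bounds of Lemma A.2. We get $\mathbb EM=O(1)$. We also find that restricting the maximum of $|\mathbb G_n|$, $|\mathbb G_n^*|$ or $|\mathbb G|$ to $\pi_m\mathcal S$ changes it by $O((m+1)2^{-m})$ in expectation, uniformly in $n$.

For fixed $m$, the set $\pi_m\mathcal S$ has bounded size and the summands have bounded $\psi_1$-norms. Pass to any subsequence along which this size is constant and the covariance matrix converges. The Lindeberg central limit theorem applies to the restriction of $\mathbb G_n$. It also applies, conditionally on the data and in probability, to the restriction of $\mathbb G_n^*$, with the same limit. Now let $m\to\infty$. We conclude that the law of $M_n$ and the conditional law of $M_n^*$ both approach the law of $M$ in bounded Lipschitz distance, the latter in probability.

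By Lemma A.3 and Lemma B.4, applied to $(\mathbb G,-\mathbb G)$, the distribution functions of $M$ are equicontinuous. Both approximations therefore hold in Kolmogorov distance. For every small $\varepsilon>0$, with probability tending to one, $\hat c_\alpha$ lies between the quantiles of $M$ of orders $1-\alpha-\varepsilon$ and $1-\alpha+\varepsilon$. These quantiles are bounded, and both claims follow. ∎

### A.5. Proof of Theorem 5.2

For each $j$, take $A=[t]$ and let $\mathcal S_j$ consist of all sets of at most $s$ other mediators. This family is non-random and contains every parent set that $\hat{\mathcal C}$ can produce. We have $v\le Cs\log(e+\lambda)$ and $r\le Cs\log p$, where constants may now depend on $t$. In both parts $s\log p=o(\sqrt n)$. Choose $y$ with $s\log p=o(y)$ and $y=o(\sqrt n)$.

*Step 1: remainders and standard errors.* Apply (A.3) with $x=y$ and take a union bound over $j$. All the linearization errors are then $o_{\mathbb P}(n^{-1/2})$, and $\Delta=o_{\mathbb P}(1)$, uniformly in $j$.

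The map $a\mapsto\{\mathbb P_n(a^T\tilde X_S)^4\}^{1/4}$ is a seminorm. Its maximum on the unit sphere is thus at most twice its maximum on a $1/2$-net. The total number of indices $(j,S,S')$ and net points is $e^{o(y)}$. By Lemma B.2(ii), these maxima are uniformly $O_{\mathbb P}(1)$, and
$$\max_{j,S,S'}|(\mathbb P_n-\mathbb E)Z_SZ_{S'}|=o_{\mathbb P}(1).$$
By (A.4) and Cauchy–Schwarz, $\max_{j,S}\mathbb P_n(\hat Z_S-Z_S)^2=o_{\mathbb P}(1)$. Hence
$$\max_{j,S,S'}|\mathbb P_n\hat Z_S\hat Z_{S'}-\mathbb EZ_SZ_{S'}|=o_{\mathbb P}(1).$$
The same holds with $Z_{tj}$ in place of either factor or both.

These bounds pass to all convex combinations simultaneously. By Lemma A.3, all the estimated standard errors are uniformly consistent in ratio. The same lemma shows that the empirical correlations $\hat\rho_j$ of $\hat Z_{tj}$ and $\hat Z_{jp}$ satisfy $\max_j|\hat\rho_j|=o_{\mathbb P}(1)$. Since $|\hat\theta_j-\bar\theta_j|\le\max_S|\hat\beta_S-\beta_S|$, Theorem 3.1 now gives (i).

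*Step 2: the constant.* Fix $j$. Let $\mathcal F_j$ be the class of functions $Z_w/(\mathbb EZ_w^2)^{1/2}$, and put $\Omega_j=\sup_{f\in\mathcal F_j}|\sqrt n\,\mathbb P_nf|$. By continuity, rational weights $w$ suffice. By Lemmas A.2 and A.3,
$$\mathbb E\Omega_j\le K\,\mathbb E\max_S|\mathbb G_n(S)|\le C(\sqrt v+r/\sqrt n)=o(\sqrt{\log p}).$$
Also $\sup_f|f|\le K\max_S|Z_S|$, so the $\psi_1$-norm of $\max_i\sup_f|f(X^{(i)})|$ is at most $C(r+\log n)$. Lemma B.3 with $\delta=\varepsilon/2$ gives, for a constant $c_\varepsilon>0$,
$$\mathbb P\Big\{\Omega_j\ge\tfrac32\mathbb E\Omega_j+(1+\varepsilon/2)\sqrt{2\log p}\Big\}\le p^{-1-\varepsilon/2}+3\exp\Big(-\frac{c_\varepsilon\sqrt{n\log p}}{r+\log n}\Big).$$
Here $r=o(\log^2p)$ and $\log^5p=o(n)$, so $(r+\log n)^2\log p=o(n)$. The right side is therefore $o(1/p)$. A union bound over $j$ and Step 1 prove the claim for $z_j$. The same argument, with a class of one function, proves it for $z'_j:=\sqrt n(\hat\theta_{tj}-\theta_{tj})/(\mathbb P_n\hat Z_{tj}^2)^{1/2}$.

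*Step 3: the product.* Put $a=\sqrt n\,\hat\theta_{tj}/(\mathbb P_n\hat Z_{tj}^2)^{1/2}$ and $b=\sqrt n\,\hat\theta_j/(\mathbb P_n\hat Z_{jp}^2)^{1/2}$. Then
$$\hat T_j^2=\frac{a^2b^2}{a^2+b^2+2\hat\rho_jab}\le\frac{\min(a^2,b^2)}{1-\hat\rho_j^2},$$
with the convention $0/0=0$. If $\eta_j(\hat{\mathcal C})=0$, then $a=z'_j$ or $b=z_j$. Since $\varepsilon$ in Step 2 was arbitrary, the claim for $\hat T_j$ follows. ∎

## Appendix B: Technical Tools

**Lemma B.1** (Haussler, 1995). *Let $\mathcal S$ have VC dimension $V$, let $\nu$ be a probability measure, and let $0<\varepsilon\le1$. In the pseudometric $\nu(S\triangle S')$, the family $\mathcal S$ is covered by at most $e(V+1)(2e/\varepsilon)^V$ balls of radius $\varepsilon$.*

**Lemma B.2** (Vershynin, 2018, Theorem 2.8.1; Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). *For $y\ge1$, each of the following holds with probability at least $1-2e^{-y}$, with $C$ absolute.*

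*(i) If $\|Y\|_{\psi_1}\le b$, then $|(\mathbb P_n-\mathbb E)Y|\le Cb(\sqrt{y/n}+y/n)$.*

*(ii) If $\|Y\|_{\psi_{1/2}}\le b$, then $|(\mathbb P_n-\mathbb E)Y|\le Cb(\sqrt{y/n}+y^2/n)$. This applies to products of four sub-Gaussian variables.*

**Lemma B.3** (Adamczak, 2008, Theorem 4). *Let $\mathcal F$ be a countable class of centered functions of variance at most one. Put $\Omega=\sup_f|\sqrt n\,\mathbb P_nf|$ and $b=\|\max_i\sup_f|f(X^{(i)})|\|_{\psi_1}<\infty$. For every $\delta>0$ there is $C_\delta$ such that, for all $y\ge0$,*
$$\mathbb P\big(\Omega\ge\tfrac32\mathbb E\Omega+y\big)\le\exp\Big\{-\frac{y^2}{2(1+\delta)}\Big\}+3\exp\Big(-\frac{y\sqrt n}{C_\delta b}\Big).$$

**Lemma B.4** (Chernozhukov, Chetverikov and Kato, 2015, Theorem 3). *Let $(G_k)$ be a finite centered Gaussian vector with standard deviations $\sigma_k\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$. There is $C$, depending only on $\underline\sigma$ and $\bar\sigma$, such that for all $\varepsilon>0$,*
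$$\sup_y\mathbb P\big(|\max_kG_k-y|\le\varepsilon\big)\le C\varepsilon\Big\{\mathbb E\max_k(G_k/\sigma_k)+\sqrt{1\vee\log(\underline\sigma/\varepsilon)}\Big\}.$$
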